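# A sharp threshold for optimal strategies in random zero-sum matrix games with multi-dimensional payoffs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The share of mixed strategies which are optimal in the set relation sense of Hamel and Löhne is determined for large random zero-sum matrix games with payoffs in $\mathbb R^K$. For $n\times n$ games with independent, identically distributed bounded or normal payoff components, this share is shown to jump from 0 to 1 at $K=8\ln n$. For normal payoffs, the critical number of rows is also found for non-square formats. If the number of rows is fixed, the set of optimal strategies is asymptotically the part of the simplex inside an explicit Euclidean ball. Thresholds for pointwise dominance, Shapley equilibria and Pareto optimal security strategies are given for comparison.

## 1 Introduction

This note asks how many criteria a game can have before worst case reasoning stops telling the players anything.

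Shapley [15] extended the equilibrium notion to matrix games with vector payoffs. Hamel and Löhne [9] supplied a counterpart of minimax strategies: a strategy is minimal if the set of losses to which it exposes its player cannot be made smaller. Compare Hamel [8] for a recent development of this idea. One argument for the concept is that it discards strategies which pointwise dominance retains, see [9, Examples 2.1 and 2.7]. For small random games, the percentage of optimal strategies is reported to vary widely [9, Example 5.2]. What governs this percentage does not seem to have been asked.

Random games with one-dimensional payoffs have a long history. Cover [5] computed the probability of a positive value, Jonasson [12] studied the support of the optimal strategy, and Cosson and Massoulié [4] found the order of the value. Alon et al [1] treated dominance solvability. For vector payoffs, the closest works are Stanford [16] and Ismaili [10], who count equilibria in pure strategies. Outside game theory, Jacobovic and Zuk [11] showed that the share of Pareto optimal points among $n$ random vectors has a threshold when their dimension is of order $\ln n$.

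Why do these results not answer the question?

One difficulty is that a minimal strategy has a continuum of competitors, and the objects compared are polyhedra instead of points. Another is that such a polyhedron and the directions in which the player can move its vertices are stochastically dependent. The symmetry behind the formulas of Cover [5] and Wendel [19] is therefore lost, and the answer depends on the strategy. For normal payoffs it depends on a strategy $p$ over $m$ rows only through $m\sum_i p_i^2$.

Our approach compares $p$ with the uniform strategy and with a ball inscribed in the payoff set of $p$. This gives a necessary condition for minimality which turns out to be asymptotically sharp. The probabilistic tools are not new. They include the statistical dimension of a cone and its estimation by duality (Amelunxen et al [2], McCoy and Tropp [14]), a null space argument from compressed sensing (compare Kashin and Temlyakov [13]), and the roundness of Gaussian samples (Geffroy [7]).

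Section 2 establishes the threshold $8\ln n$. Section 3 treats normal payoffs in all formats, and Section 4 describes the shape of the set of minimal strategies. Other solution concepts are compared in Section 5. The facts (A1)–(A7) used in the proofs are stated in the appendix.

## 2 A threshold for the number of criteria

Let $m,n\ge2$ and $K\ge1$. Let $(g_{ij})$ be an $m\times n$ matrix of vectors in $\mathbb R^K$, which are losses for the row player I and gains for the column player II. The simplices of mixed strategies are $P$ and $Q$, and $v(p,q)=\sum_{i,j}p_ig_{ij}q_j$. Put
$$v_I(p)=\{v(p,q)\mid q\in Q\},\qquad V_I(p)=v_I(p)-\mathbb R^K_+,$$
$$v_{II}(q)=\{v(p,q)\mid p\in P\},\qquad V_{II}(q)=v_{II}(q)+\mathbb R^K_+.$$

**Definition 2.1** ([9]). A strategy $p$ is *minimal* if there is no $p'\in P$ with $V_I(p')\subsetneq V_I(p)$. A strategy $q$ is *maximal* if there is no $q'\in Q$ with $V_{II}(q')\subsetneq V_{II}(q)$. These strategies form the sets $\mathrm{MIN}(I)$ and $\mathrm{MAX}(II)$.

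The inclusion for player II is oriented as in [9, Theorem 2.8], so that $K=1$ gives maximin strategies. The *shares* of optimal strategies are
$$\pi_I=\frac{\operatorname{vol}\mathrm{MIN}(I)}{\operatorname{vol}P},\qquad \pi_{II}=\frac{\operatorname{vol}\mathrm{MAX}(II)}{\operatorname{vol}Q}.$$
Both sets are semialgebraic. Hence the shares are the limits of the proportions found by the grid method of [9] as the stepsize tends to zero.

From now on, the $mnK$ payoff components are independent with a common, fixed, non-degenerate distribution. The game is called *bounded* if this distribution has bounded support, as in [9, Example 5.2], and *Gaussian* if it is normal. Only these two cases are considered. After an increasing affine transformation, the mean is 0 and the variance is 1. Along a sequence of formats, "w.h.p." means with probability tending to 1. The letters $c,c',C$ denote positive constants.

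We write $|\cdot|$ for the Euclidean norm, $z^+$ for the componentwise positive part and $e=(1,\dots,1)^T$. A strategy is *completely mixed* if all its components are positive. For $x\in\mathbb R^m$ let
$$y_j(x)=\sum_ix_ig_{ij},\qquad y(x)=(y_1(x),\dots,y_n(x))\in\mathbb R^{nK}.$$
The support function of $V_I(p)$ on $\mathbb R^K_+$ is $h(p,\alpha)=\max_j\alpha^Ty_j(p)$. Thus $V_I(p')\subseteq V_I(p)$ if, and only if, $h(p',\cdot)\le h(p,\cdot)$ on $\mathbb R^K_+$. Put
$$\rho=\rho(p)=m|p|^2,\qquad \tau=\tau(p)=\sqrt m\,|p-e/m|=\sqrt{\rho-1},$$
$$Y=\sqrt m\,y(p),\qquad W=\sqrt m\,y(e/m),\qquad R_j=|W_j^+|.$$
Finally, for $B>0$ and with $a=(a_1,\dots,a_n)$, $a_j\in\mathbb R^K$, define the closed convex cones
$$N_j(p)=\{\alpha\in\mathbb R^K_+\mid\alpha^TY_j\ge\alpha^TY_l\text{ for all }l\},\qquad N(p)=N_1(p)\times\dots\times N_n(p),$$
$$\Gamma_B=\Big\{a\in\mathbb R^{nK}_+\ \Big|\ \langle a,W\rangle\ge B\sum_j|a_j|\Big\},\qquad L=\{y(d)\mid d\perp e\}^\perp .$$

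**Proposition 2.2.** *(a) If $p,p+d\in P$ and $V_I(p+d)\subseteq V_I(p)$, then $\alpha^Ty_j(d)\le0$ for all $j$ and all $\alpha\in N_j(p)$.*

*(b) If $p$ is completely mixed and minimal, then $N(p)\cap L\ne\{0\}$. If, in addition,*
$$\max_j\alpha^TY_j\ge B|\alpha|\quad\text{for all }\alpha\in\mathbb R^K_+,\tag{2.1}$$
*then $\Gamma_B\cap L\ne\{0\}$.*

*Proof.* (a) One has $\alpha^Ty_j(p+d)\le h(p,\alpha)=\alpha^Ty_j(p)$.

(b) Assume $N(p)\cap L=\{0\}$. Separating $L$ from the compact convex set $\{a\in N(p)\mid\|a\|_1=1\}$ yields $d\perp e$ with $\alpha^Ty_j(d)<0$ for all $j$ and all $\alpha\in N_j(p)\setminus\{0\}$.

Fix $j$. On the compact set of unit vectors $\alpha\ge0$ with $\alpha^Ty_j(d)\ge0$, the continuous function $h(p,\alpha)-\alpha^Ty_j(p)$ is positive. Hence $\alpha^Ty_j(p+sd)<h(p,\alpha)$ on this set for small $s>0$. For the other unit vectors $\alpha\ge0$, the same inequality is obvious. Since $p+sd\in P$ for small $s$, the strategy $p$ is not minimal.

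For the second claim, note that $Y-W\in L^\perp$. Under (2.1), each $a\in N(p)\cap L$ therefore satisfies $\langle a,W\rangle=\sum_ja_j^TY_j\ge B\sum_j|a_j|$. □

Condition (2.1) says that $\sqrt m\,V_I(p)$ contains the ball of radius $B$ around the origin. It will be verified by the next lemma.

**Lemma 2.3.** *Let $n\to\infty$ and $K=O(\ln n)$, and let $F\subseteq\mathbb R^m$ be deterministic subspaces of bounded dimension. Assume $\Pr(\alpha^Ty_1(x)>b)\ge\theta$ for all unit vectors $\alpha\in\mathbb R^K$, $x\in F$, where $n\theta/(K\ln\ln n)\to\infty$. Then, w.h.p., $\max_j\alpha^Ty_j(x)\ge b-1/\ln n$ for all these $\alpha$ and $x$.*

*Proof.* By (A1), applied to an orthonormal basis of $F$, w.h.p. $|y_j(x)|\le|x|\ln n$ for all $j$ and $x\in F$. Choose nets of mesh $1/(2\ln^2n)$ in the two unit spheres, with $\exp(O(K\ln\ln n))$ pairs of points. At each pair, the maximum fails to exceed $b$ with probability at most $e^{-n\theta}$. So w.h.p. no pair fails. Passing to the nearest pair changes the maximum by at most $1/\ln n$. □

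For most strategies $\rho\approx2$, and the inscribed ball has radius about $\sqrt{4\ln n}$. For most columns $R_j\approx\sqrt{K/2}$. These two numbers agree at $K=8\ln n$, which motivates the following result.

**Theorem 2.4.** *Consider bounded or Gaussian games with $n\to\infty$ and with $m/n$, $n/m$ bounded. Let $\varepsilon\in(0,1)$.*

*(a) If $K\le(8-\varepsilon)\ln n$, then $\pi_I,\pi_{II}\to0$ in probability.*

*(b) If $K\ge(8+\varepsilon)\ln n$, then $\pi_I,\pi_{II}\to1$ in probability.*

*Proof.* Player II is the row player of the negative transposed game, and $\ln m\sim\ln n$. So it suffices to treat $\pi_I$.

A uniform point of $P$ is a normalized vector of independent exponential variables. Hence, outside a share $o(1)$ of $P$, the strategies are completely mixed with $\rho=2+o(1)$ and $\max_ip_i\le m^{-3/4}$. By Fubini's theorem, it suffices to show that $\Pr(p\in\mathrm{MIN}(I))$ tends to 0 or 1, respectively, along every deterministic sequence of such strategies.

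The components of $p/|p|$ are at most $m^{-1/4}$. For fixed $s>0$, (A2) therefore gives
$$\Pr\big(\alpha^TY_1>\sqrt{s\ln n}\big)=n^{-s/4+o(1)}\quad\text{uniformly for }|\alpha|=1.\tag{2.2}$$
By Lindeberg's theorem, the pair $(W^1_1,Y^1_1)$ of first components converges in law to $(\omega,\omega+\omega')$ with independent standard normal $\omega,\omega'$. Its fourth moments are bounded, so
$$\mathbb E\big((W^1_1)^+\big)^2\to\tfrac12,\qquad\mathbb E\big[(W^1_1)^+Y^1_1\big]\to\tfrac12.\tag{2.3}$$

(a) Put $B^2=(4-\varepsilon/8)\ln n$ and $B_1^2=(4-\varepsilon/4)\ln n$. Lemma 2.3 with $F=\mathbb Rp$ and (2.2) with $s=4-\varepsilon/16$ show that (2.1) holds w.h.p. It remains to prove $\Gamma_B\cap L=\{0\}$ w.h.p.

By (2.3), $\mathbb ER_j^2\le(4-\varepsilon/2+o(1))\ln n$. Hence (A1) gives $\Pr(R_j>B_1)\le n^{-5c}$ for some $c$ and large $n$. So w.h.p. the set $J=\{j\mid R_j>B_1\}$ has at most $n^{1-4c}$ elements, and all $R_j$ are at most $\ln n$. For $a\in\Gamma_B$, the inequalities $a_j^TW_j\le R_j|a_j|$ then imply
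$$(B-B_1)\sum_j|a_j|\le\ln n\sum_{j\in J}|a_j|\le n^{1/2-2c}\,|a|\ln n .$$
Since $\|a\|_1\le\sqrt K\sum_j|a_j|$, one obtains $\|a\|_1\le n^{1/2-c}|a|$ on $\Gamma_B$ for large $n$.

On the other hand, $L$ is contained in the kernel of the $\lfloor m/2\rfloor\times nK$ matrix with rows $(g_{2i,j}-g_{2i-1,j})_j/\sqrt2$. Its entries are independent. By (A3) and Markov's inequality, w.h.p. $\|a\|_1\ge n^{1/2}|a|/\ln n$ on $L$. Only $a=0$ satisfies both estimates.

(b) Now $K\to\infty$. By (2.3) and Chebyshev's inequality, $R_1^2/K$ and $(W_1^+)^TY_1/K$ tend to $1/2$ in probability. Conditioning on the first column and using (2.2) with $s=4+\varepsilon/4$, one gets w.h.p.
$$\max_{l\ne1}(W_1^+)^TY_l\le R_1\sqrt{s\ln n}\le(1+o(1))\,\frac K2\sqrt{\frac{16+\varepsilon}{16+2\varepsilon}} .$$
Call column $j$ *good* if $(W_j^+)^T(Y_j-Y_l)\ge cK$ for all $l\ne j$. For small $c$, each column is good with the same probability $1-o(1)$. So w.h.p. all but $o(n)$ columns are good.

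By (A1) and (A3), w.h.p. $|W_j|,|Y_j|\le C\sqrt K$ for all $j$, and $|y(x)|\le C\sqrt{nK}\,|x|$ for all $x$. Put $\eta=c/(2C)$. Then $W_j^++\eta z\in N_j(p)$ for every good $j$ and every $z\in\{0,1\}^K$.

Assume $p$ is not minimal. Proposition 2.2 (a) provides a unit vector $d\perp e$ such that
$$(W_j^+)^Ty_j(d)+\eta\|y_j(d)^+\|_1\le0$$
for all good $j$. For the remaining columns, the left hand side is at most $(C+\eta)\sqrt K|y_j(d)|$. Summation and the Cauchy–Schwarz inequality give
$$\langle W^+,y(d)\rangle+\eta\|y(d)^+\|_1\le o(nK).\tag{2.4}$$
We show that w.h.p. no unit vector $d\perp e$ satisfies (2.4).

The first term is $\sum_id_iH_i$ with $H_i=\sum_j(W_j^+)^Tg_{ij}$. The $H_i$ have a common expectation and variances $O(nK)$. Since $d\perp e$, the absolute value of this term is at most $(\sum_i(H_i-\mathbb EH_i)^2)^{1/2}$. This bound does not depend on $d$ and has expectation $O(\sqrt{mnK})=o(nK)$.

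For the second term, fix a unit vector $d$ and let $X$ be a component of $y(d)$. By Hölder's inequality,
$$\mathbb EX^+=\tfrac12\mathbb E|X|\ge\tfrac12(\mathbb EX^4)^{-1/2}\ge3c'.$$
By (A1), $\|y(d)^+\|_1\ge2c'nK$ except with probability exponentially small in $nK$. The function $d\mapsto\|y(d)^+\|_1$ has Lipschitz constant $CnK$, and the unit sphere has a net of mesh $c'/C$ with $e^{O(m)}=e^{o(nK)}$ points. Hence w.h.p. $\|y(d)^+\|_1\ge c'nK$ for all unit vectors $d$. This excludes (2.4). □

## 3 Gaussian games of arbitrary format

In the rest of the paper the games are Gaussian. For a standard normal vector $\xi\in\mathbb R^K$ put
$$S_K=|\xi^+|^2,\qquad\Psi_K(s)=\mathbb E(S_K-s)^+ .$$
The standard normal tail function is denoted by $\bar\Phi$, and $\delta(\Gamma)$ is the statistical dimension of a cone, see (A4).

Given $p$, choose an orthonormal basis $d^1,\dots,d^{m-1}$ of $e^\perp$ with $\sqrt m(p-e/m)=\tau d^1$, and put $D=y(d^1)$. Then $W,D,y(d^2),\dots,y(d^{m-1})$ are independent standard normal vectors, and $Y=W+\tau D$. So $N(p)$ depends on only one of the directions in which player I can move. The following lemma removes this direction.

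**Lemma 3.1.** *Let $N'=\{a\in N(p)\mid\langle a,D\rangle=0\}$, and let $\delta_0\to\infty$ be numbers with $\limsup m/\delta_0<1$. If w.h.p. $\delta(N')\ge\delta_0$ and $\langle\cdot,D\rangle$ takes both signs on $N(p)$, then w.h.p. $p$ is minimal.*

*Proof.* Let $V_I(p+d)\subseteq V_I(p)$ with $d=\sum_i\lambda_id^i$. By Proposition 2.2 (a), $\langle a,y(d)\rangle\le0$ on $N(p)$. In particular, $\langle a,\sum_{i\ge2}\lambda_iy(d^i)\rangle\le0$ on $N'$. By (A4), applied conditionally on $W$ and $D$, w.h.p. this forces $\lambda_i=0$ for $i\ge2$. The sign assumption then gives $\lambda_1=0$. □

**Theorem 3.2.** *Let $nK\to\infty$, let $m\ge2$ be arbitrary and $\varepsilon\in(0,1)$. Let $p$ be deterministic, completely mixed strategies with $\rho(p)$ bounded, and put $T=2\rho(p)\ln n$.*

*(a) If $m\ge(1+\varepsilon)\,n\,\Psi_K((1-\varepsilon)T)$, then w.h.p. $p$ is not minimal.*

*(b) If $m\le(1-\varepsilon)\,n\,\Psi_K((1+\varepsilon)T)$, then w.h.p. $p$ is minimal.*

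*Proof.* Passing to subsequences, one may assume that $\tau$ converges and that $T/K\to t\in[0,\infty]$. If $t<\infty$, then $K\to\infty$. If $t>0$, then $n\to\infty$ and $K=O(\ln n)$.

(a) If $t=0$, then $\liminf m/(nK)\ge(1+\varepsilon)/2$ by (A5). Since $\delta(\mathbb R^{nK}_+)=nK/2$, (A4) shows that w.h.p. $\mathbb R^{nK}_+\cap L=\{0\}$, and Proposition 2.2 (b) applies.

Let $t>0$ and $B^2=(1-\varepsilon/4)T$. Lemma 2.3 with $F=\mathbb Rp$ and $b^2=(2-\varepsilon/4)\ln n$ gives (2.1) w.h.p. The cone $\Gamma_B$ is independent of $L$. By Proposition 2.2 (b) and (A4), it therefore suffices to prove one of the following: $\delta(\Gamma_B)/m\to0$ in probability, or $m\to\infty$ and w.h.p. $\delta(\Gamma_B)\le(1-c)m$.

Let $u\ge0$, and let $\xi_1,\dots,\xi_n\in\mathbb R^K$ be standard normal vectors, independent of each other and of the game. For $a\in\Gamma_B$ with $|a|\le1$,
$$\sum_ja_j^T\xi_j\le\sum_j\big[a_j^T(\xi_j+uW_j)-uB|a_j|\big]\le\Big(\sum_jX_j\Big)^{1/2},$$
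where $X_j=\big((|(\xi_j+uW_j)^+|-uB)^+\big)^2$. Hence $\delta(\Gamma_B)\le X:=\sum_j\mathbb E[X_j\mid W]$. Each $X_j$ has the law of $\big((\sqrt{(1+u^2)S_K}-uB)^+\big)^2$. Put $s=(1-\varepsilon)t$.

If $s<1/2$, choose $u^2=s/(1/2-s)$. Then $X_j/K$, and hence $X/(nK)$, converges in mean to a constant not exceeding
$$\Big(\sqrt{(1+u^2)/2}-u\sqrt s\Big)^2=\tfrac12-s .$$
By (A5), $\liminf m/(nK)\ge(1+\varepsilon)(1/2-s)$. This gives the second alternative.

If $s\ge1/2$, choose the constant $u$ such that $u^2B^2/(1+u^2)=(1-\varepsilon/2)T$. Since $((r-r')^+)^2\le(r^2-r'^2)^+$ for $r,r'\ge0$, (A5) yields
$$\mathbb EX\le(1+u^2)\,n\,\Psi_K((1-\varepsilon/2)T)=o\big(n\Psi_K((1-\varepsilon)T)\big)=o(m).$$
This gives the first alternative.

(b) The case $t=\infty$ cannot occur, since then $n\Psi_K((1+\varepsilon)T)\to0$ by (A5). In the two remaining cases we verify the assumptions of Lemma 3.1.

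*Case $t<1/2$.* By (A5), $\limsup m/(nK)\le(1-\varepsilon)(1/2-t)$. Take $u>0$ with $u^2$ slightly larger than $t/(1/2-t)$. Then take $\eta>0$ small and $s>t$ close to $t$, so that with $\sigma^2=1+u^2+\eta^2$ one has
$$\frac{u-\eta\lim\tau}{\sqrt2\,\sigma}>\sqrt s,\qquad\frac1{2\sigma^2}>(1-\varepsilon)\big(\tfrac12-t\big).\tag{3.1}$$
Fix $j$, let $\xi$ be independent of the game, and put $\alpha_\pm=(\xi+uW_j\pm\eta D_j)^+$. By the law of large numbers, in probability,
$$\frac{|\alpha_\pm|^2}K\to\frac{\sigma^2}2,\qquad\frac{\alpha_\pm^T\xi}K\to\frac12,\qquad\frac{\alpha_\pm^TW_j}K\to\frac u2,\qquad\frac{\alpha_\pm^TD_j}K\to\pm\frac\eta2 .$$
By (3.1), w.h.p. $\alpha_\pm^TY_j>|\alpha_\pm|\sqrt{sK}$. The other columns are independent of $\alpha_\pm$. For either sign, the probability that one of them exceeds this level is at most $ne^{-sK/(2\rho)}=e^{(T-sK)/(2\rho)}\to0$. Thus w.h.p. $\alpha_+,\alpha_-\in N_j(p)$, which proves the sign assumption.

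Moreover, w.h.p. a convex combination $\alpha$ of $\alpha_+$ and $\alpha_-$ belongs to $N_j'=N_j(p)\cap D_j^\perp$. It satisfies $(\alpha^T\xi)/|\alpha|\ge(1-o(1))\sqrt{K/(2\sigma^2)}$. Jensen's inequality and bounded convergence give
$$\mathbb E\Big(\frac1{2\sigma^2}-\frac{\delta(N_j')}K\Big)^+\to0,$$
and this expectation does not depend on $j$. Since $N'\supseteq\prod_jN'_j$, w.h.p. $\delta(N')\ge(1-o(1))\,nK/(2\sigma^2)$. By (3.1), Lemma 3.1 applies.

*Case $1/2\le t<\infty$.* Put $B^2=(1+\varepsilon/2)T$ and $\lambda=n\Pr(S_K>B^2)$. By (A5), $\lambda/m\to\infty$. For columns with $R_j>B$ let $\alpha_j=W_j^+/R_j$. Call such a column *positive* if $\alpha_j^TD_j\in(0,1]$ and *negative* if $\alpha_j^TD_j\in[-1,0)$. The number of columns of each kind is binomial with mean larger than $\lambda/3$.

A column of either kind satisfies $\alpha_j^TY_j\ge B-\tau$. Conditionally on this column, $\alpha_j\notin N_j(p)$ has probability at most $ne^{-(B-\tau)^2/(2\rho)}\to0$. Hence w.h.p. at least $\lambda/4$ columns of each kind have $\alpha_j\in N_j(p)$. This proves the sign assumption.

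Pair such positive columns with such negative ones. Each pair supports a non-zero element of $N'$, and disjoint pairs give orthogonal elements. So $\delta(N')\ge\lambda/8$, and Lemma 3.1 applies. □

**Corollary 3.3.** *Let $m\to\infty$ and $nK\to\infty$, and put $T=4\ln n$. Then the inequality in Theorem 3.2 (a) implies $\pi_I\to0$ in probability, and the one in (b) implies $\pi_I\to1$ in probability.*

*Proof.* Outside a share $o(1)$ of $P$ one has $\rho=2+o(1)$. Apply Theorem 3.2 with $\varepsilon/2$ and Fubini's theorem. □

**Example 3.4.** Let $m\to\infty$ and $K\to\infty$. By (A5), the critical number of rows is as follows.

(i) If $K\ge(8+\varepsilon)\ln n$, it is
$$(1+o(1))\;n\Big(\frac K2-4\ln n\Big).$$

(ii) If $K\sim\kappa\ln n$ with $\kappa_0<\kappa\le8$, it is $n^{1-\kappa\Lambda^*(4/\kappa)+o(1)}$. Here $\Lambda^*$ is the rate function from (A5), and $\kappa_0\approx1.25$ solves $\kappa\Lambda^*(4/\kappa)=1$.

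(iii) If $K\sim\kappa\ln n$ with $\kappa<\kappa_0$, then $\pi_I\to0$ however slowly $m$ grows.

## 4 Where to find the optimal strategies

For small games, $\mathrm{MIN}(I)$ need not even be closed, see [9, Example 2.15]. With many columns it has a deterministic limit shape. For $n\ge3$ define $r_K>0$ by $\Pr(S_K>r_K^2)=1/n$, so that in particular $\bar\Phi(r_1)=1/n$. Put
$$\gamma=r_K-r_1,\qquad\tau_*=\sqrt{r_K^2/r_1^2-1},\qquad U_s=\{p\in P\mid\tau(p)\le s\tau_*\}.$$
Thus $U_1$ is the part of $P$ inside the ball of radius $\tau_*/\sqrt m$ around the uniform strategy.

**Lemma 4.1.** *Let $n\to\infty$ and $K\ge2$. Then $r_K^2-r_1^2\ge K/4+\ln\ln n-O(1)$ and $r_1\gamma\to\infty$. Moreover, for $z\ge0$,*
$$n\Pr(R_1>r_K+z)\le n\bar\Phi(r_1+z)\le e^{-r_1z},$$
$$n\Pr(R_1>r_K-z)\ge n\bar\Phi(r_1-z)\ge e^{r_1\min\{z,r_1\}/2}.$$

*Proof.* One has $\Pr(S_2>s)\ge e^{-s/2}/4$ and, by the law of large numbers, $\inf_k\Pr(S_k\ge k/4)>0$. Hence $\Pr(S_K>s+(K-2)/4)\ge ce^{-s/2}$, which gives $r_K^2\ge2\ln n+K/4-O(1)$. The first claim follows since $r_1^2=2\ln n-\ln\ln n+O(1)$. It shows $2r_1\gamma+\gamma^2\to\infty$, and thus $r_1\gamma\to\infty$.

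In each display, the first inequality follows from (A6) for the 1-Lipschitz function $\xi\mapsto|\xi^+|$. The second follows from $\bar\Phi(b+z)\le e^{-bz-z^2/2}\bar\Phi(b)$, which holds for all real $b$ and $z\ge0$. □

**Theorem 4.2.** *Let $m\ge2$ and $\varepsilon\in(0,1)$ be fixed, let $n\to\infty$, and let $K\ge2$ depend on $n$ in any way. Then w.h.p.*
$$U_{1-\varepsilon}\subseteq\mathrm{MIN}(I)\subseteq U_{1+\varepsilon},$$
*and $V_I(e/m)\subsetneq V_I(p)$ for all $p\in P\setminus U_{1+\varepsilon}$.*

*Proof.* The function $\tau\mapsto r_1(\sqrt{1+\tau^2}-1)$ is convex, vanishes at 0 and equals $\gamma$ at $\tau_*$. Therefore,
$$r_1\sqrt\rho\le r_K-\varepsilon\gamma\ \text{ on }U_{1-\varepsilon},\qquad r_1\sqrt\rho>r_K+\varepsilon\gamma\ \text{ on }P\setminus U_{1+\varepsilon}.\tag{4.1}$$
Put $z=\varepsilon\gamma/(4\sqrt m)$, and note that $\rho\le m$ on $P$.

We start with the last claim, which implies the second inclusion. If $K>8m\ln n$ and $n$ is large, Lemma 4.1 gives $\tau_*^2\ge m$, so $U_1=P$. Hence one may assume $K\le8m\ln n$. Then $r_1^2\ge c(K+\ln\ln n)$, and $3r_1\gamma\ge r_K^2-r_1^2$ whenever $\gamma\le r_1$. By Lemma 4.1,
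$$n\bar\Phi(r_1-z)\ge e^{c'(K+\ln\ln n)}.$$
So Lemma 2.3 applies with $F=\mathbb R^m$ and $b=r_1-z$. Since $1/\ln n=o(z)$, w.h.p.
$$\sqrt m\,h(p,\alpha)\ge\sqrt\rho\,(r_1-2z)>r_K+\varepsilon\gamma/2$$
for all $p\notin U_{1+\varepsilon}$ and all unit vectors $\alpha\ge0$. Also by Lemma 4.1, w.h.p.
$$\sqrt m\,h(e/m,\alpha)\le\max_jR_j\le r_K+\varepsilon\gamma/2$$
for these $\alpha$. This proves the claim.

For the first inclusion, let $\tau_0$ be the maximum of $\tau$ on $U_{1-\varepsilon}$ and $\rho_0=1+\tau_0^2$. By (4.1),
$$\tau_0^2\le2\sqrt m(\sqrt{\rho_0}-1)\le2\sqrt m\,\gamma/r_1=o(\gamma^2).$$
Fix $\lambda>0$ and define $B$ by $n\Pr(R_1>B)=\lambda$. By Lemma 4.1, eventually $B\ge r_K-\varepsilon\gamma/4$. Call column $j$ *large* if $R_j>B$, and then put $\alpha_j=W_j^+/R_j$. Define $\zeta_{jl}\in e^\perp$ by $\zeta_{jl}^Td=\alpha_j^Ty_l(d)$ for all $d\perp e$. For $p\in U_{1-\varepsilon}$,
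$$\big|\sqrt m\,\alpha_j^Ty_l(p)-\alpha_j^TW_l\big|\le\tau_0|\zeta_{jl}|.$$
Consequently, $\alpha_j\in N_j(p)$ for all these $p$ unless
$$\tau_0|\zeta_{jj}|>\varepsilon\gamma/4\qquad\text{or}\qquad\alpha_j^TW_l+\tau_0|\zeta_{jl}|>r_K-\varepsilon\gamma/2\ \text{ for some }l\ne j.\tag{4.2}$$

Condition on $W_j$. Each $\zeta_{jl}$ is standard normal in $e^\perp$, so the first event in (4.2) has probability $o(1)$. For $l\ne j$, the variable $\omega=\alpha_j^TW_l$ is standard normal and independent of $\zeta_{jl}$. The median of $|\zeta_{jl}|$ is at most $\sqrt{2m}$. By (A6), $|\zeta_{jl}|$ is thus stochastically dominated by $\sqrt{2m}+(\omega')^+$ with an independent standard normal $\omega'$. Eventually $\tau_0\sqrt{2m}\le\varepsilon\gamma/4$, and $\omega+\tau_0(\omega')^+=\max\{\omega,\omega+\tau_0\omega'\}$. Hence the second event in (4.2) has probability at most
$$2n\bar\Phi\Big(\frac{r_K-3\varepsilon\gamma/4}{\sqrt{\rho_0}}\Big)\le2n\bar\Phi(r_1+z)\to0 .$$

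The expected number of large columns is $\lambda$, so w.h.p. none of them satisfies (4.2). If then some $p\in U_{1-\varepsilon}$ is not minimal, Proposition 2.2 (a) puts the vectors $\zeta_{jj}$ of all large columns into a closed halfspace of $e^\perp$ with the origin on its boundary. Given $W$, these vectors are independent and standard normal. Their number converges in law to a Poisson variable with mean $\lambda$. By (A7), the limiting probability that such a halfspace exists tends to 0 as $\lambda\to\infty$. □

**Example 4.3.** (i) Let $K\ge2$ be fixed. The tail of $S_K$ lies between the $\chi^2_K$-tail and $2^{-K}$ times that tail. Hence $r_K^2=2\ln n+(K-2)\ln\ln n+O(1)$, and the ball has radius
$$(1+o(1))\sqrt{\frac{(K-1)\ln\ln n}{2m\ln n}} .$$

(ii) Let $K\sim\kappa\ln n$ and $\Lambda^*(s)=1/\kappa$. Then $r_K^2\sim sK$ by (A5), and the limit shape is $\{p\in P\mid m|p|^2\le\kappa s/2\}$. For $m=3$ and $\kappa\approx0.48$, this is the disc inscribed in the triangle $P$.

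## 5 Comparison with other solution concepts

We recall the competing notions from [9]. A strategy $p$ is *$\le_I$-minimal* if there is no $p'\in P$ with $y(p')\le y(p)$ and $y(p')\ne y(p)$. It is a *Pareto optimal security strategy* (POSS) if the vector $(\max_jy_j^k(p))_{k\le K}$ is Pareto minimal.

Let $Z(p,q)=\operatorname{Max}v_I(p)\cap\operatorname{Min}v_{II}(q)$, where Max and Min refer to the componentwise order. A pair $(p,q)$ is a *Shapley equilibrium* if $v(p,q)\in Z(p,q)$, and a *strong* one if $V_I(p)\cap V_{II}(q)\subseteq Z(p,q)$. The pairs in $\mathrm{MIN}(I)\times\mathrm{MAX}(II)$ are the *set relation equilibria*. Those which are also (strong) Shapley equilibria are called *(strong) set Shapley equilibria*.

Some of these notions reduce to Wendel's formula. Put $\beta(\nu,k)=2^{1-\nu}\sum_{i\ge k}\binom{\nu-1}i$.

**Proposition 5.1.** *Let $p$ and $q$ be completely mixed.*

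*(a) The strategy $p$ is $\le_I$-minimal with probability $\beta(nK,m-1)$.*

*(b) The events $v(p,q)\in\operatorname{Max}v_I(p)$ and $v(p,q)\in\operatorname{Min}v_{II}(q)$ have probabilities $\beta(K,n-1)$ and $\beta(K,m-1)$.*

*(c) The pair $(p,q)$ is a strong Shapley equilibrium with probability $\beta(K,m+n-2)$.*

*Proof.* Extend $v$ bilinearly, and let $d\in\mathbb R^m$, $d'\in\mathbb R^n$ range over vectors with component sum zero. The events in (a) and (b) say that the range of $y(d)$, $v(p,d')$ and $v(d,q)$, respectively, meets the non-negative orthant only in 0. So (A7) applies.

A pair is a strong Shapley equilibrium if, and only if, $(v_I(p)-v_{II}(q))\cap\mathbb R^K_+=\{0\}$. Indeed, if $w\in v_I(p)$ and $w'\in v_{II}(q)$ are distinct with $w'\le w$, then $w'$ belongs to $V_I(p)\cap V_{II}(q)$, but not to $Z(p,q)$. Conversely, each point of $V_I(p)\cap V_{II}(q)$ lies between some $w'\in v_{II}(q)$ and some $w\in v_I(p)$. Under the stated condition it equals all such $w'$ and $w$, so it belongs to $Z(p,q)$.

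The set $v_I(p)-v_{II}(q)$ is a neighborhood of 0 in the range of $v(p,d')-v(d,q)$. The matrix $pd'^T-dq^T$ vanishes only for $d=0$, $d'=0$. Hence the $K$ components of this map are independent, identically distributed, non-degenerate normal linear forms in $m+n-2$ variables, and (A7) applies again. □

**Proposition 5.2.** *Let $m=n\to\infty$ and $\varepsilon\in(0,1)$. The share of POSS tends in probability to 0 if $K\le n^{2-\varepsilon}$, and to 1 if $K\ge n^{2+\varepsilon}$.*

*Proof.* As before, it suffices to treat completely mixed $p$ with $\tau\to1$. Let $j(k)$ be the almost surely unique maximizer of $Y^k_j$, and put $f(d)=(y^k_{j(k)}(d))_{k\le K}$. Then $p$ is a POSS if, and only if, there is no $d\perp e$ with $f(d)\le0$, $f(d)\ne0$.

The vectors $f(d^2),\dots,f(d^{m-1})$ are independent, standard normal and independent of $f(d^1)$. Regression of $D$ on $Y$ gives $\sqrt\rho\,f_k(d^1)=\tau M_k+\omega_k$. Here $M_k$ is a maximum of $n$ independent standard normal variables, $\omega_k$ is standard normal, and all $M_k,\omega_k$ are independent. Let $\Gamma=\{a\in\mathbb R^K_+\mid a^Tf(d^1)=0\}$.

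Assume $K\ge n^{2+\varepsilon}$. A component of $f(d^1)$ is positive with probability at least $1/4$. It is negative with probability at least $\Pr(M_1\le\sqrt{2\ln n})\,\bar\Phi(\tau\sqrt{2\ln n})=n^{-1+o(1)}$. So w.h.p. each sign occurs at least $4n$ times, and pairing gives $\delta(\Gamma)\ge2n$. The argument of Lemma 3.1 shows that w.h.p. $f(d)\le0$ implies $d=0$.

Assume $K\le n^{2-\varepsilon}$. Then w.h.p. all $M_k$ exceed $\mu=\sqrt{(2-\varepsilon/2)\ln n}$. On this event, $a^T\xi\le|(\xi-u\omega-u\tau\mu e)^+|$ for all $u\ge0$ and all $a\in\Gamma$ with $|a|\le1$. Since $\mathbb E((\xi_1-b)^+)^2\le e^{-b^2/2}$ for $b\ge0$, the square of this bound has expectation at most
$$K(1+u^2)\exp\Big(-\frac{u^2\tau^2\mu^2}{2(1+u^2)}\Big).$$
For a large constant $u$, this is $o(n)$. By (A4), w.h.p. no non-zero $a\ge0$ is orthogonal to all $f(d^i)$. By Stiemke's theorem of the alternative, $p$ is then not a POSS. □

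Theorem 2.4, the last two propositions and the concentration of the binomial distribution give the following table for Gaussian $n\times n$ games. The expected share of solutions in $P$ or $P\times Q$ passes from 0 to 1 at the stated value.

| Solution concept | Critical number of criteria |
|---|---|
| $\le_I$-minimal strategies | $2$ |
| Minimal strategies, set relation equilibria | $(8+o(1))\ln n$ |
| Shapley and set Shapley equilibria | $(2+o(1))\,n$ |
| Strong Shapley and strong set Shapley equilibria | $(4+o(1))\,n$ |
| POSS | $n^{2+o(1)}$ |

**Remark 5.3.** If $K/\ln n\to\infty$, then Example 3.4 (i) and Proposition 5.1 (a) give the same critical number of rows, $(1+o(1))nK/2$. In this range the set relation does not move the threshold of pointwise dominance to first order.

## 6 Conclusions and perspectives

In large square Gaussian games with $3\le K\le(8-\varepsilon)\ln n$, pointwise dominance discards almost no strategy while the set relation discards almost all. Above $(8+\varepsilon)\ln n$ the set relation discards almost none either, and it is the equilibrium conditions that remain selective. With a fixed number of rows, the minimal strategies are asymptotically those within an explicit distance of the uniform one.

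All thresholds are asymptotic, and the behavior inside the critical windows has not been determined. Independence of the payoff distribution has been proved only for the threshold $8\ln n$. Whether Corollary 3.3 extends to bounded games remains open.

## Appendix

The known results used above are stated here. The constants in (A1) and (A3) depend only on the distribution of the entries.

**(A1) Concentration** [18, Proposition 2.6.1, Theorem 2.8.1]. Let $X$ be a component of $y(x)$ with $|x|=1$ in a bounded or Gaussian game. Then $\mathbb Ee^{cX^2}\le2$. A sum of $\nu$ independent copies of $X^2$, of $(X^+)^2$ or of $X^+$ deviates from its mean by more than $s$ with probability at most $2\exp(-c\min\{s,s^2/\nu\})$. In particular, for deterministic unit vectors $x$ and $n\to\infty$, w.h.p. $\max_j|y_j(x)|\le C\sqrt{K+\ln n}$.

**(A2) Kolmogorov's exponential bounds** [17, Theorem 5.2.2]. Let $X$ have variance 1 and be a sum of independent centered variables bounded by $\eta$ in absolute value. If $b\to\infty$ and $b\eta\to0$, then $\Pr(X>b)=e^{-(1+o(1))b^2/2}$ uniformly in $X$. The same asymptotics hold for a standard normal variable.

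**(A3) Random matrices and nets** [18, Theorems 4.4.5 and 9.4.2, Corollary 4.2.13]. Let the $k\times\nu$ matrix $A$ have independent entries with a fixed bounded or normal distribution of mean 0 and variance 1. As $k+\nu\to\infty$, w.h.p. its operator norm is at most $C(\sqrt k+\sqrt\nu)$. Moreover,
$$\mathbb E\max\{|a|\mid Aa=0,\ \|a\|_1\le1\}\le C\sqrt{\ln(2\nu)/k}.$$
The unit sphere of $\mathbb R^k$ has a net of mesh $\eta\le1$ with at most $(3/\eta)^k$ points.

**(A4) Statistical dimension.** For a closed convex cone $\Gamma\subseteq\mathbb R^\nu_+$ and a standard normal vector $\xi\in\mathbb R^\nu$ let
$$\delta=\delta(\Gamma)=\mathbb E\big(\max\{\langle a,\xi\rangle\mid a\in\Gamma,\ |a|\le1\}\big)^2 .$$
For a random cone, the expectation is taken over an independent $\xi$ only. This quantity is monotone and additive on products. It equals $r/2$ for a cone generated by $r$ orthogonal non-zero vectors.

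Let $z_1,\dots,z_k$ be independent standard normal vectors. With probability at least $1-2\delta/(k-\delta)^2$, the following holds.

- If $k>\delta$, no non-zero $a\in\Gamma$ is orthogonal to all $z_i$.
- If $k<\delta$, only $\lambda=0$ satisfies $\langle a,\sum_i\lambda_iz_i\rangle\le0$ for all $a\in\Gamma$.

Indeed, the cases $\Gamma=\{0\}$, $k=0$ and $k\ge\nu$ are trivial. Otherwise, the intrinsic volumes of $\Gamma$ define a random variable $V$ with mean $\delta$ and variance at most $2\delta$, and the variable of the polar cone is distributed as $\nu-V$ [14, Section 4.1, Proposition 4.3, Theorem 4.5]. A uniformly random subspace of codimension $k$ meets $\Gamma\setminus\{0\}$ with probability at most $\Pr(V\ge k)$. This holds for every closed convex cone which is not a subspace [2, (5.10), Proposition 5.9]. Apply it to $\Gamma$ and $\{z_1,\dots,z_k\}^\perp$, or to the polar cone and the span of the $z_i$, and use Chebyshev's inequality.

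**(A5) The variable $S_K$.** For $0<\lambda<1/2$,
$$\Lambda(\lambda)=\ln\mathbb Ee^{\lambda S_1}=\ln\frac{1+(1-2\lambda)^{-1/2}}2 .$$
The function $\Lambda^*(s)=\sup_{0<\lambda<1/2}(\lambda s-\Lambda(\lambda))$ is continuous, vanishes on $[0,1/2]$ and is strictly increasing on $[1/2,\infty)$. Explicitly,
$$\Lambda^*\Big(\frac{w^3}{1+w}\Big)=\frac{w(w-1)}2-\ln\frac{1+w}2\qquad(w\ge1).$$
If $K\to\infty$ and $T/K\to s\in[0,\infty)$, then $\Psi_K(T)/K\to(1/2-s)^+$, and both $\Pr(S_K>T)$ and $\Psi_K(T)$ are $e^{-(\Lambda^*(s)+o(1))K}$. If $T/K\to\infty$, then $\Psi_K(T)=e^{-(1/2+o(1))T}$.

These statements follow from the law of large numbers, Cramér's theorem [6, Theorem 2.2.3], $S_K\ge S_1$ and
$$\Pr(S_K>T+1)\le\Psi_K(T)\le\lambda^{-1}e^{K\Lambda(\lambda)-\lambda T}.$$

**(A6) Gaussian isoperimetry** [3]. Let $f$ be a 1-Lipschitz function of a standard normal vector. If $\Pr(f>r)\le\bar\Phi(b)$, then $\Pr(f>r+z)\le\bar\Phi(b+z)$ for all $z\ge0$.

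**(A7) Wendel's formula** [19]. Consider $\nu$ independent vectors in $\mathbb R^k$ with a common non-degenerate centered normal distribution. With probability $\beta(\nu,k)$, they lie in no closed halfspace with the origin on its boundary. Up to a null set, this is the event that the range of the matrix with these rows meets $\mathbb R^\nu_+$ only in 0.
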